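\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\dist}{\operatorname{dist}}

\title{Universal Approximation Properties for ResNets\\ of Width Less Than $n+m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a universal approximation property (UAP) in the supremum norm for ResNets that are too narrow to hold the input and the output at the same time. Let $n$ and $m$ be the input and output dimensions. Aizawa, Kimura and Matsui obtained the UAP with width $n+m$, and the best published bound is $\min\{n+m,\max\{2n+1,m\}\}$. For a class of activation functions containing ReLU, tanh and the sigmoid, we show that every width $N\ge\max\{m,4(n+1)/3\}$ suffices, with a number of neurons per layer that is independent of the target and the accuracy. The least such width is therefore exactly $m$ when $m\ge4(n+1)/3$. For $m\le n$, we also show that every width $N\ge n+m-m^2/(19n)$ suffices with only $N$ neurons per layer. If a larger fixed number of neurons is allowed, the latter bound holds for every non-polynomial continuous activation function.
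\end{abstract}

\section{Introduction}\label{sec1}

A residual network, or ResNet \cite{He}, transforms a state vector by adding a correction at each layer. With input $\xi\in\R^n$, it is given by
\begin{equation}\label{eq:resnet}
\left\{\begin{aligned}
z^{(l+1)}&=z^{(l)}+B^{(l)}\bs(W^{(l)}z^{(l)}+b^{(l)}), & l=0,1,\ldots,L-1,\\
z^{(0)}&=Q\xi,
\end{aligned}\right.
\end{equation}
and its output is $Pz^{(L)}\in\R^m$. Here $P$ and $Q$ are linear maps, $z^{(l)}\in\R^N$, $W^{(l)}\in\R^{q\times N}$, $b^{(l)}\in\R^q$ and $B^{(l)}\in\R^{N\times q}$. The map $\bs$ applies an activation function $\sigma:\R\to\R$ to each component. We call $N$ the \emph{width} and $q$ the \emph{inner width}. A common special case has one neuron for each coordinate:
\begin{equation}\label{eq:hadamard}
z^{(l+1)}=z^{(l)}+\alpha^{(l)}\odot\bs(\beta^{(l)}z^{(l)}+\gamma^{(l)}),
\end{equation}
where $\alpha^{(l)},\gamma^{(l)}\in\R^N$, $\beta^{(l)}\in\R^{N\times N}$, and $\odot$ is the componentwise product. In the limit of many small corrections, a ResNet becomes the flow of a differential equation, called an ODENet \cite{Chen}.

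A family of networks has the universal approximation property (UAP) if it is dense in $C(D;\R^m)$ for every compact $D\subset\R^n$. If $q$ may grow with the accuracy, the UAP reduces to the classical theorem for shallow networks \cite{Leshno}. The question for deep networks is how small $N$ can be when $N$ and $q$ are fixed and only the depth $L$ grows.

Aizawa, Kimura and Matsui \cite{AKM} proved the UAP for an ODENet and a ResNet of width $n+m$, assuming $m\le n$. Their networks keep an affine image of the input in $n$ coordinates and accumulate the output in the other $m$. Hanin and Sellke \cite{HS} had reached the same width for ReLU networks without skip connections. Hwang \cite{Hwang} related the width of such feedforward networks to approximation by embeddings, and obtained $\max\{2n+1,m\}$ for leaky ReLU. For ResNets with ReLU-like activation functions, Zhou, Zhou and Yang \cite{ZZY} proved that the least width lies between $\max\{n,m\}$ and $\min\{n+m,\max\{2n+1,m\}\}$ for every fixed $q$. We know of no published upper bound that is smaller. In particular, the bound $n+m$ of \cite{AKM} has remained unchanged for $m\le n$.

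For ODENets there is an obstruction. When $n\in\{2,3,4,7,8\}$, Chu and Weinkove \cite{CW} constructed a map from a compact subset of $\R^n$ to $\R^n$ that cannot be approximated by $n$ components of a smooth injective map into $\R^{2n-1}$. A residual layer, however, need not be injective; Ren and Lim \cite{RL} used this fact to unlink data. We show that a single non-injective layer, placed between two discretized ODENets, lowers the width. Table \ref{table} compares the results.

\begin{table}[ht]
\centering\small
\caption{Sufficient widths for the UAP of ResNets. Regular activation functions are those of Definition \ref{def:regular}.}\label{table}
\medskip
\begin{tabular}{l|l|l|l}
Reference & Activation & Width $N$ & Inner width\\ \hline
\cite{AKM} & Non-polynomial & $n+m$ \ $(m\le n)$ & $m$\\
\cite{ZZY} & ReLU-like & $\min\{n+m,\max\{2n+1,m\}\}$ & $1$\\ \hline
Theorem \ref{thm:A} & Regular & $\max\{m,\lceil4(n+1)/3\rceil\}$ & fixed\\
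Theorem \ref{thm:B}(i) & Regular & $n+m-\lfloor m^2/(19n)\rfloor$ \ $(m\le n)$ & $N$\\
Theorem \ref{thm:B}(ii) & Non-polynomial & $n+m-\lfloor m^2/(19n)\rfloor$ \ $(m\le n)$ & fixed\\ \hline
\end{tabular}
\end{table}

Below width $n+m$, the final state of a network may have to identify different inputs, sometimes many at once. Our task is to produce these identifications with one layer of bounded size. For Theorem \ref{thm:A}, we shrink the domain towards a set of dimension less than $N/2$ and factor the target through one fixed local diffeomorphism. For Theorem \ref{thm:B}, we show that only boundedly many points of each low-dimensional slice of the domain are identified, and we interpolate the target at those points.

Section \ref{sec2} contains the definitions, the main theorems, some lemmas and the proofs, in this order. Section \ref{sec3} summarizes the results and lists what remains open.

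\section{Universal Approximation Theorems for ResNets of small width}\label{sec2}

\subsection{Definition of a regular activation function}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Smooth means $C^\infty$, and limits of maps are uniform on compact sets. The group of orientation-preserving smooth diffeomorphisms of $\R^N$ is denoted by $\Diff$.

Throughout, $\sigma$ is continuous and is not a polynomial. By the theorem of Leshno et al.\ \cite{Leshno}, the functions $z\mapsto\sigma(w\cdot z+b)$ then span a dense subspace of $C(K)$ for every compact subset $K$ of a Euclidean space.

\begin{definition}[Regular activation function]\label{def:regular}
We call $\sigma$ \emph{regular} if at least one of the following holds.
\begin{enumerate}[(a)]
\item At some point, $\sigma$ has finite one-sided derivatives that are different.
\item On some open interval, $\sigma$ is smooth and is not a polynomial.
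\end{enumerate}
\end{definition}

ReLU and leaky ReLU satisfy (a). The sigmoid, tanh, softplus, ELU, GELU and the Gaussian satisfy (b).

\subsection{Main Theorem for ResNets of fixed inner width}

\begin{definition}[ResNet of width $N$]
For a compact set $D\subset\R^n$, let $S_{N,q}(D)\subset C(D;\R^m)$ be the set of maps $\xi\mapsto Pz^{(L)}$ given by \eqref{eq:resnet}, with arbitrary depth and parameters. Let $S_N^\odot(D)$ be the corresponding set for the layers \eqref{eq:hadamard}.
\end{definition}

\begin{theorem}[UAP with width $4(n+1)/3$]\label{thm:A}
Suppose that $\sigma$ is regular and
\[
N\ge\max\left\{m,\ \frac{4(n+1)}{3}\right\}.
\]
Then there is an integer $q$, depending only on $n$, $N$ and $\sigma$, such that $S_{N,q}(D)$ is dense in $C(D;\R^m)$ for every compact $D\subset\R^n$.
\end{theorem}

If $N<m$, the output of a network lies in a proper subspace of $\R^m$, so the UAP fails. This gives the following consequence.

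\begin{corollary}
If $\sigma$ is regular and $m\ge4(n+1)/3$, the least width for which some fixed inner width gives the UAP is exactly $m$.
\end{corollary}

\begin{remark}
The equality was known for $m\ge2n+1$ \cite{ZZY}. For $m=n$, Theorem \ref{thm:A} replaces $2n$ by $\lceil4(n+1)/3\rceil$. For example, width $12$ suffices for $n=m=8$, whereas an ODENet needs width $16$ by \cite{CW}.
\end{remark}

\subsection{Main Theorem for ResNets with one neuron per coordinate}

The inner width supplied by the proof of Theorem \ref{thm:A} is very large. In part (i) of the next theorem, the state dimension and the number of neurons per layer are both less than $n+m$ as soon as $m\ge\sqrt{19n}$.

\begin{theorem}[UAP with width $n+m-m^2/(19n)$]\label{thm:B}
Suppose that $m\le n$ and
\[
N\ge n+m-\frac{m^2}{19n}.
\]
\begin{enumerate}[(i)]
\item If $\sigma$ is regular, then $S_N^\odot(D)$ is dense in $C(D;\R^m)$ for every compact $D\subset\R^n$.
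\item For every non-polynomial continuous $\sigma$, there is an integer $q$, depending only on $n$, $m$, $N$ and $\sigma$, such that $S_{N,q}(D)$ is dense in $C(D;\R^m)$ for every compact $D\subset\R^n$.
\end{enumerate}
\end{theorem}

\begin{remark}
The networks of \cite{AKM} have separate input and output blocks, so the width $n+m$ is part of their definition. Our theorems concern the general layers \eqref{eq:resnet} and \eqref{eq:hadamard}, in which the coordinates have no assigned roles.
\end{remark}

\subsection{Some lemmas}

From now on $N>n$ and $N\ge m$. We take $Q\xi=(\xi,0)$ and let $P$ be the projection onto the first $m$ coordinates. By the Tietze theorem it suffices to treat $D=\B$, a closed ball centered at the origin. Let $\A_q$ be the closure in $C(\B;\R^N)$ of the maps $\xi\mapsto z^{(L)}$ given by \eqref{eq:resnet}.

A \emph{$q$-neuron map} between Euclidean spaces is a limit of maps
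\begin{equation}\label{eq:neuron}
z\mapsto Mz+c+B\bs(Wz+b),\qquad W\text{ having }q\text{ rows}.
\end{equation}
If (a) holds at $s_0$, with one-sided derivatives $\lambda_\pm$, then
\[
\frac{\sigma(s_0+\theta s)-\sigma(s_0)}{\theta}\to\lambda_-s+(\lambda_+-\lambda_-)s_+\qquad(\theta\downarrow0),
\]
where $s_+=\max\{s,0\}$. In that case, \eqref{eq:neuron} with ReLU in place of $\sigma$ is also a $q$-neuron map.

We use the following classical facts.
\begin{itemize}
\item[(F1)] Every smooth embedding $\B\to\R^N$ equals $\Phi\circ Q$ for some $\Phi\in\Diff$ \cite{Palais}.
\item[(F2)] Every continuous map $\R^n\to\R^N$ is a limit of smooth immersions \cite{Hirsch}.
\item[(F3)] Given countably many submanifolds of multijet spaces, a dense set of smooth maps has multijets transverse to all of them \cite[Chapter II, Theorem 4.13]{GG}. For such a map on $\R^l$, a condition of codimension greater than $Jl$ is not met at any $J$ distinct points. We call such maps \emph{generic}.
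\item[(F4)] A semialgebraic set is a finite union of smooth manifolds. Closures and semialgebraic images do not increase its dimension. A compact semialgebraic set can be triangulated \cite{BCR}.
\end{itemize}

Part (i) of the first lemma is known for Lipschitz $\sigma$ \cite{KMM}, and its combination with (F1) follows Hwang \cite{Hwang}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item Every $\Phi\in\Diff$ is a limit of compositions of layers \eqref{eq:hadamard} in which $\alpha$ has at most one nonzero entry. Hence $\Phi\circ g\in\A_q$ whenever $g\in\A_q$.
\item If $e:\B\to\R^N$ is a smooth embedding and $G:\R^N\to\R^N$ is a $q$-neuron map, then $e\in\A_q$ and $G\circ e\in\A_q$.
\item $S_N^\odot(\B)$ is dense in $S_{N,N}(\B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use freely that composition commutes with locally uniform limits.

(i) The maps $(\Phi(tz)-\Phi(0))/t$ join $\Phi-\Phi(0)$ to $D\Phi(0)$, so $\Phi$ is smoothly isotopic to the identity. On a given compact set, $\Phi$ is therefore the time-one map of a compactly supported, time-dependent smooth vector field. By freezing time on short intervals, we reduce to an autonomous field $V$.

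Choose a finite sum $X=\sum_\nu X_\nu$ with $|X-V|<\varepsilon$ on the $1$-neighborhood of the relevant trajectories, where each $X_\nu$ is a multiple of $\sigma(w_\nu\cdot z+b_\nu)$ in a coordinate direction. By uniform continuity, the composition of the layers $\mathrm{id}+hX_\nu$ is $\mathrm{id}+hX+o(h)$ on this neighborhood. For small $h$ it differs from the time-$h$ flow of $V$ by at most $2\varepsilon h$. After $1/h$ repetitions, the error is at most $2\varepsilon e^{\mathrm{Lip}(V)}$, provided this number is less than $1$.

(ii) Embeddings belong to $\A_q$ by (F1) and (i). We may assume that $G$ has the form \eqref{eq:neuron} with $M$ invertible. Choose a matrix $T$ with $\det(MT)>0$. Then $G\circ e$ is obtained from the embedding $T^{-1}e$ by applying the layer $z\mapsto z+(MT)^{-1}B\bs(WTz+b)$ and then the map $z\mapsto MTz+c$, which is in $\Diff$.

(iii) We may assume that the square matrix $B$ of a layer is invertible. Write $B=T\operatorname{diag}(\alpha)$ with $\det T>0$. The layer is conjugate by $T$ to a layer \eqref{eq:hadamard}, and (i) applies to $T^{\pm1}$.
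\end{proof}

The next five lemmas are used for Theorem \ref{thm:A}.

\begin{lemma}\label{lem:generic}
Let $\Omega$ be a manifold of dimension less than $N$, and let $a:\Omega\to\R^N$ and $b:\Omega\to\R^l$ be smooth. For almost every $T\in\R^{N\times l}$, we have $a+Tb\ne0$ wherever $b\ne0$.
\end{lemma}

\begin{proof}
The pairs $(\omega,T)$ with $b(\omega)\neq0$ and $a(\omega)+Tb(\omega)=0$ form a manifold of dimension $\dim\Omega+Nl-N<Nl$. Its projection to $\R^{N\times l}$ is a null set.
\end{proof}

\begin{lemma}\label{lem:position}
Let $Y\subset\R^N$ be a compact semialgebraic set of dimension at most $j$, where $N\ge2j+2$. Every continuous map $h:Y\to\R^N$ is a uniform limit on $Y$ of elements of $\Diff$.
\end{lemma}

\begin{proof}
We may assume that $h$ is polynomial. The closure $\Omega$ of the set of pairs
\[
(\omega,\eta)=\left(\frac{y-y'}{|y-y'|},\frac{h(y)-h(y')}{|y-y'|}\right),\qquad y,y'\in Y,\ y\ne y',
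\]
is compact and semialgebraic, of dimension at most $2j$. Apply Lemma \ref{lem:generic} to the strata of $\Omega\times(0,\infty)$. We obtain arbitrarily small $T$ such that $(1-t)\omega+t(\eta+T\omega)\ne0$ on $\Omega\times[0,1]$. By compactness, the maps $h_t(y)=(1-t)y+t(h(y)+Ty)$ satisfy $|h_t(y)-h_t(y')|\ge c|y-y'|$ on $Y$, with $c>0$ independent of $t\in[0,1]$.

Thus, if $|t'-t|$ is small enough, $h_{t'}\circ h_t^{-1}-\mathrm{id}$ is $\frac12$-Lipschitz on $h_t(Y)$. Extend it to $\R^N$ by Kirszbraun's theorem and mollify. This shows that $h_{t'}\circ h_t^{-1}$ extends to a limit of elements of $\Diff$. Finitely many such steps lead from $h_0=\mathrm{id}$ to $h_1=h+T$.
\end{proof}

The idea of enclosing the multiple points in a cone comes from engulfing arguments such as \cite{PWZ}.

\begin{lemma}\label{lem:shrink}
Let $g:\R^n\to\R^N$ be smooth and an immersion at every point of $\B$. Let $C\subset\B$ be compact and star-shaped with respect to $0$, and suppose that $C$ contains every fiber of $g|_\B$ that has more than one point. For each open $U\supset C$, there are a smooth embedding $\zeta:\B\to U$ and $\Phi\in\Diff$ such that $g=\Phi\circ g\circ\zeta$ on $\B$.
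\end{lemma}

\begin{proof}
Choose $\rho>0$ such that $C_\rho=\{\xi:\dist(\xi,C)\le\rho\}\subset U$. Let $\chi:\R^n\to[0,1]$ be smooth, equal to $0$ near $C$ and to $1$ outside $C_\rho$. Let $\zeta_t$ be the flow of $X(\xi)=-\chi(\xi)\xi$. It maps $\B$ into $\B$ for $t\ge0$. Since $C_\rho$ is a star-shaped neighborhood of $0$, we have $\zeta_{t_0}(\B)\subset C_\rho$ for large $t_0$.

We construct a compactly supported smooth field $V$ on $\R^N$ such that
\[
V(g(\xi))=Dg(\xi)X(\xi)\qquad(\xi\in\B).
\]
By a partition of unity, it suffices to do this near each $z\in\R^N$. If $z$ has no preimage in $\B$, or more than one, then $X$ vanishes near these preimages and $V=0$ works. If $z$ has exactly one, then $g$ embeds a neighborhood of it, and we extend $Dg\,X$ from the image. By compactness, this neighborhood contains all preimages in $\B$ of points close to $z$.

The flow $\Phi_t$ of $V$ satisfies $\Phi_t\circ g=g\circ\zeta_t$ on $\B$ for $t\ge0$. Take $\zeta=\zeta_{t_0}$ and $\Phi=\Phi_{-t_0}$.
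\end{proof}

The following lemma is the main step. It is in the spirit of the universal singular maps of Rim\'anyi and Sz\H{u}cs \cite{RS}. Here the universal map must act on $\R^N$ itself, and the maps to its source and target must be injective.

\begin{lemma}\label{lem:universal}
Let $N\ge2j+2$. There are a smooth map $G:\R^N\to\R^N$ and a compact set $K$, on which $DG$ is invertible, with the following property. Let $C\subset\R^n$ be a compact semialgebraic set of dimension at most $j$. Let $g:\R^n\to\R^N$ be a polynomial map that is an immersion at every point of $C$ and is at most three-to-one on $C$. Then there are an open set $U\supset C$, an injective smooth immersion $e:U\to\R^N$ with $e(U)\subset K$, and $\Theta\in\Diff$ such that
\[
G\circ e=\Theta\circ g\qquad\text{on }U.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: construction of $G$ and $K$.} This step does not involve $C$ or $g$. Put $E=3^{N+1}$. Choose a finite set $\Lambda\subset\R^E$ such that $\dist(w,\Lambda)<1$ whenever $|w|\le10\sqrt E$. Let $S_1,\ldots,S_I$ be the nonempty subsets of $\Lambda$ whose points have mutual distances at least $8$. For each $i$, choose a compactly supported smooth map $p_i:\R^E\to\R^E$ that is identically $a$ on the closed ball of radius $3$ about each $a\in S_i$. For $s\in\R^I$, put $p_s=\sum_is_ip_i$. There is $\delta>0$ such that
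\begin{equation}\label{eq:delta}
|s-s'|<\delta\quad\Longrightarrow\quad|p_s-p_{s'}|<\tfrac12\ \text{ and }\ \|Dp_s-Dp_{s'}\|<\tfrac12\ \text{ on }\R^E.
\end{equation}

Let $\Delta\subset\R^I$ be the set of probability vectors with at most $j+1$ nonzero entries. This is a complex of dimension at most $j$. Placing its vertices in general position gives a linear map $\lambda:\R^I\to\R^N$ that is injective on $\Delta$. Choose a smooth map $\pi:\R^N\to\R^I$ with $|\pi(\lambda s)-s|<\delta/2$ for $s\in\Delta$. Define
\[
\X=\{(u,w)\in\R^N\times\R^E:\ p_{\pi(u)}(w)=w,\ \|Dp_{\pi(u)}(w)\|<1\}.
\]
By the implicit function theorem, $\X$ is an $N$-manifold and $\mathrm{pr}(u,w)=u$ is a local diffeomorphism on it. The sets
\[
\X_\rho=\{(u,w)\in\X:\ \dist(u,\lambda\Delta)\le\rho,\ \|Dp_{\pi(u)}(w)\|\le\tfrac12\}
\]
are compact and decrease to $\X_0$ as $\rho\downarrow0$.

The set $\X_0$ is covered by the preimages under $\mathrm{pr}$ of the open simplices of $\lambda\Delta$. These are manifolds of dimension at most $j$. Apply Lemma \ref{lem:generic} to their pairwise products, with $a=u-u'$ and $b=w-w'$. We obtain an arbitrarily small $T$ such that $\iota(u,w)=u+Tw$ is injective on $\X_0$. For small $T$, the map $\iota:\X\to\R^N$ is also a local diffeomorphism at each point of $\X_0$. Hence it maps a neighborhood of $\X_0$ diffeomorphically onto an open set.

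Fix $\rho>0$ so small that this neighborhood contains $\X_\rho$ and
\begin{equation}\label{eq:rho}
s\in\Delta,\ |u-\lambda s|<\rho\quad\Longrightarrow\quad|\pi(u)-s|<\delta.
\end{equation}
Put $K=\iota(\X_\rho)$, and let $G$ be a smooth map equal to $\mathrm{pr}\circ\iota^{-1}$ near $K$.

\emph{Step 2: labels for the points of a fiber.} Now let $C$ and $g$ be given. We construct a continuous map $v:C\to\R^E$ such that $|v|\le10\sqrt E$ and
\begin{equation}\label{eq:labels}
|v(\xi)-v(\xi')|\ge10\qquad\text{if }\xi\ne\xi'\text{ and }g(\xi)=g(\xi').
\end{equation}
Consider the partition of unity $\chi_\nu(z)=\prod_i(1-|z_i/h-\nu_i|)_+$, $\nu\in\mathbb Z^N$. Each point of $g(C)$ has a neighborhood whose preimage in $C$ lies in at most three disjoint closed balls, on each of which $g$ is injective. So, for small $h$, each set $C\cap g^{-1}(\operatorname{supp}\chi_\nu)$ splits into at most three disjoint compact parts on which $g$ is injective. Let $\ell_\nu(\xi)\in\{1,2,3\}$ be the number of the part containing $\xi$. Index an orthonormal basis of $\R^E$ by $(\mathbb Z/3\mathbb Z)^N\times\{1,2,3\}$, and put
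\[
v(\xi)=10\sqrt E\sum_\nu\chi_\nu(g(\xi))\,\mathbf e_{(\nu\bmod3,\ \ell_\nu(\xi))}.
\]
This map is continuous and satisfies $10\le|v|\le10\sqrt E$. Different $\nu$ in one residue class give disjoint supports. Hence different points of a fiber of $g$ have orthogonal labels, which proves \eqref{eq:labels}.

\emph{Step 3: choice of $\Theta$.} Put $Y=g(C)$. Let $O_i$ be the set of $y\in Y$ such that $\dist(v(\xi),S_i)<1$ for all $\xi\in C\cap g^{-1}(y)$. These sets are open in $Y$ because $C$ is compact. They cover $Y$, since by \eqref{eq:labels} rounding the labels of a fiber to $\Lambda$ produces one of the $S_i$. As $\dim Y\le j$, this cover has an open refinement in which each point lies in at most $j+1$ sets. A partition of unity then gives a continuous map $s:Y\to\Delta$ such that $s_i(y)>0$ implies $y\in O_i$. By Lemma \ref{lem:position}, there is $\Theta\in\Diff$ with $|\Theta(y)-\lambda s(y)|<\rho$ on $Y$.

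\emph{Step 4: construction of $e$.} Extend $v$ continuously to $\R^n$. Put $u(\xi)=\Theta(g(\xi))$, and let $B_\xi$ be the closed ball of radius $2$ about $v(\xi)$. For $\xi\in C$, the map $p_{s(g(\xi))}$ is constant on $B_\xi$, and its value is at distance less than $1$ from $v(\xi)$. By \eqref{eq:delta} and \eqref{eq:rho},
\[
\dist(u(\xi),\lambda\Delta)<\rho,\qquad p_{\pi(u(\xi))}(B_\xi)\subset\operatorname{int}B_\xi,\qquad\|Dp_{\pi(u(\xi))}\|<\tfrac12\ \text{ on }B_\xi.
\]
These conditions are open, so they hold for all $\xi$ near $C$. For such $\xi$, the contraction $p_{\pi(u(\xi))}$ has a unique fixed point $w(\xi)\in B_\xi$, which depends continuously on $\xi$.

The map $\tilde e=(u,w)$ takes values in $\X_\rho$ and is a continuous lift of $\Theta\circ g$ through the local diffeomorphism $\mathrm{pr}$. It is therefore a smooth immersion near $C$. It is injective on $C$ by \eqref{eq:labels}, and hence on a neighborhood $U$ of $C$. Then $e=\iota\circ\tilde e$ satisfies $G\circ e=u=\Theta\circ g$.
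\end{proof}

The map $G$ need not be a $q$-neuron map. The next lemma uses Moser's deformation method \cite{Moser} to absorb a fixed approximation error into a diffeomorphism.

\begin{lemma}\label{lem:realize}
Let $\sigma$ be regular. Let $G:\R^N\to\R^N$ be smooth, with $DG$ invertible on a compact set $K$. There are an integer $q$ and a $q$-neuron map $\tilde G$ such that, for every $\varepsilon>0$, some $\Psi\in\Diff$ satisfies $|\tilde G\circ\Psi-G|<\varepsilon$ on $K$.
\end{lemma}

\begin{proof}
Let $K_\delta$ denote the closed $\delta$-neighborhood of $K$. Choose $\delta\in(0,1)$ and $M$ such that $\|DG^{-1}\|\le M$ on $K_{2\delta}$, and put $\eta=\delta/(4M)$. Fix a cube containing $K_{3\delta}$.

We first find $\tilde G$ such that $\tilde G-G$ has supremum norm and Lipschitz constant less than $\eta$ on the cube. Approximate $G$ in $C^1$ by a polynomial map, and write it as a finite sum of terms $c\,(w\cdot z)^l$ with $c\in\R^N$. In case (a), replace each power function by its piecewise linear interpolant on a fine grid; the result is affine plus a finite sum of ReLU neurons. In case (b), choose $s_0$ in the interval of smoothness with $\sigma^{(l)}(s_0)\neq0$. Then $s^l\sigma^{(l)}(s_0)=\partial_\theta^l\sigma(s_0+\theta s)|_{\theta=0}$ is a limit of difference quotients with $l+1$ terms. So the polynomial map is itself a $q$-neuron map for some $q$. This fixes $\tilde G$ and $q$.

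Given $\varepsilon$, mollify $\tilde G-G$ to obtain a smooth map $R$ with $|R|\le\eta$, $\|DR\|\le\eta$ and $|G+R-\tilde G|<\varepsilon$ on $K_{2\delta}$. For $t\in[0,1]$, the field $-(DG+tDR)^{-1}R$ has norm at most $2M\eta<\delta$ on $K_{2\delta}$. Cut it off so that it is unchanged on $K_\delta$ and supported in $K_{2\delta}$, and let $\Psi_t$ be its flow. Trajectories starting in $K$ stay in $K_\delta$, and $(G+tR)\circ\Psi_t$ is constant along them. Hence $(G+R)\circ\Psi_1=G$ on $K$, and we take $\Psi=\Psi_1$.
\end{proof}

The remaining three lemmas are used for Theorem \ref{thm:B}.

\begin{lemma}\label{lem:glue}
Let $K$ be a compact metric space, $p:K\to\R^l$ a continuous map, and $O\subset\R^r$ an open convex set. For each $y\in p(K)$, let $f_y\in C(K;\R^r)$ map $p^{-1}(y)$ into $O$. There are finitely many points $y_\nu$ and smooth functions $\chi_\nu\ge0$ on $\R^l$, with $\sum\chi_\nu\le1$ everywhere and $\sum\chi_\nu=1$ on $p(K)$, such that $\sum_\nu(\chi_\nu\circ p)f_{y_\nu}$ maps $K$ into $O$.
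\end{lemma}

\begin{proof}
The set $\R^l\setminus p(K\setminus f_y^{-1}(O))$ is an open neighborhood of $y$. Take a partition of unity on $p(K)$ subordinate to finitely many of these sets, and use the convexity of $O$.
\end{proof}

The next lemma is a finite, vector-valued form of the superposition arguments of Kolmogorov and Sternfeld; see \cite{Sternfeld}.

\begin{lemma}\label{lem:super}
Let $k\ge1$ and $r=4k$. There are an injective smooth immersion $v:\R^k\to\R^r$ and matrices $T_1,\ldots,T_r\in\R^{r\times2}$ with the following property. Every map $f:S\to\R^r$ on a finite set $S\subset\R^k$ can be written as
\[
f(t)=\sum_{i=1}^rT_ih_i(v_i(t))\qquad(t\in S),
\]
with smooth $h_i:\R\to\R^2$ satisfying $\sup|h_i|\le c(k,\#S)\max|f|$.
\end{lemma}

\begin{proof}
Take $v$ generic. It is an injective immersion because $r\ge2k+1$. The coincidences among the values of the $v_i$ on $S$ form a condition of codimension $\sum_i(\#S-\#v_i(S))$. By (F3), this number is at most $k\,\#S$. At most $2(\#S-\#v_i(S))$ points of $S$ share their value of $v_i$ with another point of $S$. Hence some $t\in S$ shares its value for at most $2k$ indices $i$, and at least $2k$ indices remain.

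Choose the $T_i$ so that any $4k$ of their $8k$ columns form a basis of $\R^r$. By induction, solve the equations on $S\setminus\{t\}$, and set all unassigned values of the $h_i$ to zero. Then solve the equation at $t$ by changing $h_i(v_i(t))$ for $2k$ of the remaining indices. This does not affect the other equations. Each step increases the bound by a factor depending only on $k$. Finally, interpolate the finitely many values of each $h_i$ smoothly with the same bound.
\end{proof}

\begin{lemma}\label{lem:line}
Let $\sigma$ be regular and $J\ge2$. Let $X\subset\R^l\times\R$ be compact, with at most $J$ points over each $x\in\R^l$. Let $h\in C(X;\R^2)$ and $\varepsilon>0$. There are smooth maps $s:\R^l\to\R^{2(J-1)}$, $b:\R^l\to\R^2$ and $\omega:\R^l\times\R\to\R$ with $\partial_\tau\omega>0$, and a $4(J-1)$-neuron map $\Gamma$, such that
\[
|h(x,\tau)-b(x)-\Gamma(s(x),\omega(x,\tau))|<\varepsilon\qquad((x,\tau)\in X).
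\]
If $\sigma$ is ReLU and $|h|\le R$, then $\Gamma$, and a compact set containing the values of $(s,\omega)$ on $X$, can be chosen to depend only on $J$ and $R$.
\end{lemma}

\begin{proof}
We treat each component of $h$ with $J-1$ parameters $s_j$ and $2(J-1)$ neurons, using the same $\omega$ for both. So we write the proof for scalar $h$.

\emph{Case (a).} Extend $h$ to a compactly supported continuous function with $|h|\le R$, where $R>0$. Choose $\delta\in(0,1)$ such that $h$ changes by less than $\varepsilon$ when $\tau$ changes by at most $4\delta$.

Each fiber of $X$ lies in the zero set of a monic polynomial of degree $J$. By Lemma \ref{lem:glue}, there are monic polynomials $p_x$ of degree $J$, with coefficients continuous in $x\in\R^l$, such that $|p_x(\tau)|<(\delta/2)^J$ on $X$. Sort the real parts of the complex roots of $p_x$, and add $j\delta/(2J)$ to the $j$-th. This gives continuous functions $c_1(x)<\cdots<c_J(x)$ such that, for each $(x,\tau)\in X$, some $c_j(x)$ is within $\delta$ of $\tau$.

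Let $\omega(x,\cdot)$ be piecewise linear with $\omega(x,c_j)=j$, and with slope $1$ outside $[c_1,c_J]$. Put $b(x)=h(x,c_1)$, $s_j(x)=h(x,c_{j+1})-h(x,c_j)$, $\theta=1/(8R)$, and
\[
\Gamma(u,w)=\sum_{j=1}^{J-1}\frac{(w-j-\frac12+\theta u_j)_+-(w-j-\frac12)_+}{\theta}.
\]
At $u=s(x)$, the $j$-th term is $0$ for $w\le j+\frac14$, is $s_j$ for $w\ge j+\frac34$, and always lies between $0$ and $s_j$.

Let $(x,\tau)\in X$. If $\tau$ lies in an interval $[c_j,c_{j+1}]$ of length at most $4\delta$, then $b+\Gamma(s,\omega)$ lies between $h(x,c_j)$ and $h(x,c_{j+1})$. Otherwise it equals $h(x,c_j)$ for the node $c_j$ nearest to $\tau$. In both cases the error is less than $\varepsilon$. Mollify $s$, $b$ and $\omega$, and add a small positive multiple of $\tau$ to $\omega$; the strict estimate persists. The last assertion of the lemma holds because, before this small change, $|s_j|\le2R$ and $0\le\omega\le J+1$ on $X$.

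\emph{Case (b).} On some subinterval $\sigma^{(J)}$ has no zero, so the lower derivatives have finitely many zeros there. Choose $s_0$ with $\sigma^{(i)}(s_0)\ne0$ for $2\le i\le J$. The functions $1$ and $\sigma'(s_0+jy)$, $1\le j\le J-1$, then have nonzero Wronskian at $y=0$. By Rolle's theorem, no nontrivial combination of them has $J$ zeros in a sufficiently small interval about $0$.

Hence, for small $\delta>0$, the functions $1$ and $\sigma'(s_0+j\delta\tau)$ interpolate $h$ on each fiber of $X$. Lemma \ref{lem:glue} gives smooth $b$ and $s_j$ with
\[
\Big|h(x,\tau)-b(x)-\sum_js_j(x)\sigma'(s_0+j\delta\tau)\Big|<\varepsilon\qquad\text{on }X.
\]
Take $\omega(x,\tau)=\tau$ and $\Gamma(u,w)=\theta^{-1}\sum_j[\sigma(s_0+j\delta w+\theta u_j)-\sigma(s_0+j\delta w)]$, with $\theta>0$ small.
\end{proof}

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{thm:A}}

\begin{proof}
It suffices to find $q$, independent of $\B$, with $\A_q=C(\B;\R^N)$. If $N\ge2n+1$, embeddings are dense and Lemma \ref{lem:basic}(ii) applies with $q=1$. Otherwise, put
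\[
d=2n-N\ge0,\qquad j=d+1.
\]
The hypothesis $3N\ge4n+4$ is equivalent to $N\ge2j+2$. Take $G$ and $K$ from Lemma \ref{lem:universal}, and then $q$ and $\tilde G$ from Lemma \ref{lem:realize}. They depend only on $n$, $N$ and $\sigma$.

Consider smooth maps $g:\R^n\to\R^N$ with the following properties on $\B$.
\begin{itemize}
\item The map $g$ is an immersion.
\item The map $(\xi,\xi')\mapsto g(\xi)-g(\xi')$ is a submersion at each of its zeros with $\xi\ne\xi'$.
\item No four distinct points have the same image.
\end{itemize}
Such maps are dense in $C(\B;\R^N)$ by (F2) and (F3), since $3N>4n$. They also form an open set in the $C^1$ topology. Indeed, all maps $C^1$-close to an immersion of $\B$ are injective on subsets of a fixed small diameter, so the last two properties concern compact sets of tuples. It therefore suffices to show that $g\in\A_q$ for polynomial $g$ with these properties.

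The set of $\xi\in\B$ that share their image with another point of $\B$ is compact and semialgebraic, of dimension at most $d$. Let $C$ be the union of $\{0\}$ and the segments from $0$ to these points. Then $C$ is compact, semialgebraic and star-shaped, and $\dim C\le j$. Lemma \ref{lem:universal} gives $U$, $e$ and $\Theta$, and Lemma \ref{lem:shrink} gives $\zeta:\B\to U$ and $\Phi$. Thus
\[
g=\Phi\circ\Theta^{-1}\circ G\circ(e\circ\zeta)\qquad\text{on }\B,
\]
where $e\circ\zeta$ is a smooth embedding with image in $K$.

By Lemma \ref{lem:realize}, $G\circ e\circ\zeta$ is a limit of maps $\tilde G\circ(\Psi\circ e\circ\zeta)$ with $\Psi\in\Diff$. These belong to $\A_q$ by Lemma \ref{lem:basic}(ii). Since $\A_q$ is closed, Lemma \ref{lem:basic}(i) yields $g\in\A_q$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:B}}

\begin{proof}
We may assume that the target $F:\R^n\to\R^m$ is smooth. If $N\ge n+m$, the map $\xi\mapsto(F(\xi),\xi,0)$ is an embedding, and Lemma \ref{lem:basic} applies. Otherwise, put
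\[
k=n+m-N,\qquad r=4k,\qquad a=m-4k,\qquad J=\left\lfloor\frac{2(n-k)}{m-6k}\right\rfloor.
\]
Here $1\le k\le m^2/(19n)\le m/19$, so $a>2k$ and $J\ge2$. We have
\[
16kn+2km+8k^2\le19kn\le m^2.
\]
This rearranges to $16k(n-k)\le(m+4k)(m-6k)$, so $8kJ\le m+4k$. Together with $m\le n$, it gives
\begin{equation}\label{eq:count}
2r(J-1)\le a,\qquad4r(J-1)\le2a\le N.
\end{equation}

Write $\xi=(x,t)\in\R^{n-k}\times\R^k$ and $F=(F_1,F_2)$, with values in $\R^a\times\R^r$. Write the state as $(u,w,x)\in\R^a\times\R^r\times\R^{n-k}=\R^N$. We shall show that $(F_1,F_2,x)\in\A_q$ for generic $F_1$, with $q=N$ in case (i). By Lemma \ref{lem:basic}(iii), this proves the theorem.

\emph{Step 1: the multiple points.} Put $\varphi(\xi)=(F_1(\xi),x)$. Let $\Sigma$ be the set of $\xi\in\B$ such that $\varphi(\xi)=\varphi(\xi')$ for another $\xi'\in\B$, or $\partial_tF_1(\xi)$ has rank less than $k$. This set is compact: if two distinct points with equal values of $\varphi$ converge to the same limit, then $\partial_tF_1$ is not injective there.

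We claim that, for generic $F_1$,
\begin{equation}\label{eq:fiber}
\Sigma\text{ has at most }J\text{ points over each }x\in\R^{n-k}.
\end{equation}
Take finitely many points of $\Sigma$ over one $x$. After adding partners where necessary, we have $J'$ distinct points. They are divided into groups of at least two points with a common value of $F_1$, and single points where the rank drops. A group of $\mu$ points imposes $(\mu-1)a\ge\mu a/2$ conditions. A drop of rank has codimension at least $a-k+1\ge a/2$. Equality of the $x$-coordinates imposes $(J'-1)(n-k)$ further conditions. By (F3),
\[
(J'-1)(n-k)+J'a/2\le J'n.
\]
That is, $J'(m-6k)\le2(n-k)$, which proves \eqref{eq:fiber}.

\emph{Step 2: interpolation on $\Sigma$.} Assume that $\sigma$ is regular, and let $\varepsilon>0$. Apply Lemma \ref{lem:super} to $F_2$ on each fiber of $\Sigma$ over $x$, and combine the solutions by Lemma \ref{lem:glue}. This gives continuous maps $h_i(x,\tau)$ such that
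\[
\Big|F_2(\xi)-\sum_{i=1}^rT_ih_i(x,v_i(t))\Big|<\frac\varepsilon2\qquad(\xi\in\Sigma).
\]
By \eqref{eq:fiber}, Lemma \ref{lem:line} applies to $h_i$ on $\{(x,v_i(t)):(x,t)\in\Sigma\}$. Using a sufficiently small tolerance, we obtain $s^{(i)}$, $b_i$, $\omega_i$ and $\Gamma_i$. By \eqref{eq:count}, the $s^{(i)}$ fit into one smooth map $s:\R^{n-k}\to\R^a$, padded with zeros. Let $u^{(i)}$ be the corresponding blocks of $u$, and put
\[
\Gamma(u,w)=\sum_iT_i\Gamma_i(u^{(i)},w_i),\qquad b=\sum_iT_ib_i,\qquad w_i(\xi)=\omega_i(x,v_i(t)).
\]
By \eqref{eq:count} again, $\Gamma$ is an $N$-neuron map, and
\begin{equation}\label{eq:interp}
|F_2(\xi)-b(x)-\Gamma(s(x),w(\xi))|<\varepsilon\qquad(\xi\in\Sigma).
\end{equation}

\emph{Step 3: the non-injective layer.} We claim that, for any $q$-neuron map $\Gamma:\R^a\times\R^r\to\R^r$,
\begin{equation}\label{eq:reach}
(F_1,y,x)\in\A_q,\qquad\text{where }y(\xi)=\Gamma(s(x),w(\xi)).
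\end{equation}
We let the same $a$ coordinates hold both $s(x)$ and a small copy of $F_1$. (Borrowing occupied memory and later restoring it is the idea of catalytic computation \cite{Catalytic}.) Since $v$ is an injective immersion and $\partial_\tau\omega_i>0$, the map $\xi\mapsto(w(\xi),x)$ embeds $\B$. Hence so does
\[
e_\rho(\xi)=(s(x)+\rho F_1(\xi),\,w(\xi),\,x),\qquad\rho>0.
\]
Apply to $e_\rho$ the $q$-neuron map $(u,w,x)\mapsto(u,\Gamma(u,w),x)$, followed by the diffeomorphism $(u,w,x)\mapsto((u-s(x))/\rho,w,x)$. By Lemma \ref{lem:basic},
\[
\big(F_1,\ \Gamma(s(x)+\rho F_1,w),\ x\big)\in\A_q.
\]
Letting $\rho\to0$ proves \eqref{eq:reach}.

\emph{Step 4: proof of (i).} Every fiber of $\varphi|_\B$ is a single point or lies in $\Sigma$. By \eqref{eq:interp}, $F_2-y$ is within $\varepsilon$ of a constant on each fiber. Lemma \ref{lem:glue} gives a smooth map $\lambda$ with $|F_2-y-\lambda\circ\varphi|<\varepsilon$ on $\B$. Apply the diffeomorphism $(u,w,x)\mapsto(u,w+\lambda(u,x),x)$ to \eqref{eq:reach}, with $q=N$. We obtain an element of $\A_N$ within $\varepsilon$ of $(F_1,F_2,x)$, as required.

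\emph{Step 5: proof of (ii).} Now let $\sigma$ be any non-polynomial continuous function. We first reduce to a fixed accuracy by keeping only the order of the output values. Let $f_1,\ldots,f_r$ be the components of $F_2$, and consider the compact sets
\[
\Pi_i=\{(\xi,\xi')\in\B\times\B:\ \varphi(\xi)=\varphi(\xi'),\ f_i(\xi)-f_i(\xi')\ge\varepsilon\}\subset\Sigma\times\Sigma.
\]
Each fiber $\B\cap\varphi^{-1}(z)$ has at most $J$ points. Choose a smooth $\mu_z:\R\to[0,J]$ that sends the distinct values of $f_i$ on this fiber, in increasing order, to $1,2,\ldots$. Apply Lemma \ref{lem:glue} on $\Pi_i$ to the functions $\mu_z(f_i(\xi))-\mu_z(f_i(\xi'))$, with $O=(\frac12,\infty)$. The function $\tilde f_i=\sum_\nu(\chi_\nu\circ\varphi)(\mu_{z_\nu}\circ f_i)$ then satisfies
\[
0\le\tilde f_i\le J,\qquad\tilde f_i(\xi)-\tilde f_i(\xi')>\tfrac12\ \text{ on }\Pi_i.
\]

Carry out Step 2 for $\tilde F=(\tilde f_1,\ldots,\tilde f_r)$, with ReLU as activation function and tolerance $1/8$. By Lemmas \ref{lem:super} and \ref{lem:glue}, the $h_i$ are bounded in terms of $k$ and $J$. By the last assertion of Lemma \ref{lem:line}, both $\Gamma$ and a compact set containing $(s(x),w(\xi))$ for all $\xi\in\Sigma$ depend only on $k$ and $J$. By \cite{Leshno}, we can approximate $\Gamma$ within $1/8$ on this set by a $q$-neuron map for $\sigma$. The number $q$ depends only on $k$, $J$ and $\sigma$.

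Step 3, applied to this approximation, gives $(F_1,y,x)\in\A_q$ with $|\tilde F-b(x)-y|<1/4$ on $\Sigma$. Consequently $y_i(\xi)>y_i(\xi')$ on $\Pi_i$. On each fiber of $\varphi|_\B$, the number
\[
\max\{f_i(\xi'):\ \xi'\in\B,\ \varphi(\xi')=\varphi(\xi),\ y_i(\xi')\le y_i(\xi)\}
\]
is therefore a nondecreasing function of $y_i(\xi)$ that lies in $[f_i(\xi),f_i(\xi)+\varepsilon)$. Interpolate it by a smooth nondecreasing function on $\R$, and apply Lemma \ref{lem:glue}. We obtain smooth functions $\lambda_i(u,x,\tau)$, nondecreasing in $\tau$, with $|f_i-\lambda_i(\varphi,y_i)|<\varepsilon$ on $\B$.

For $\theta>0$, the map that replaces each $w_i$ by $\lambda_i(u,x,w_i)+\theta w_i$ belongs to $\Diff$. Apply it to $(F_1,y,x)$ and let $\theta\to0$. We obtain an element of $\A_q$ within $\sqrt r\,\varepsilon$ of $(F_1,F_2,x)$. Since $q$ is independent of $F$, $\B$ and $\varepsilon$, this proves (ii).
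\end{proof}

\section{Conclusion}\label{sec3}

We showed that a ResNet can approximate all continuous maps uniformly without having room for both its input and its output. With a fixed inner width, the width $\max\{m,\lceil4(n+1)/3\rceil\}$ suffices, and it is optimal when $m\ge4(n+1)/3$. With one neuron per coordinate and $m\le n$, the width $n+m$ of \cite{AKM} can be lowered by $\lfloor m^2/(19n)\rfloor$. In both constructions, all layers but one have a single active neuron and discretize a flow.

We have not determined the least width when $m<4(n+1)/3$, and Theorem \ref{thm:B} gives no gain when $m^2<19n$. We have no useful estimate for the depth, or for the inner width in Theorem \ref{thm:A} and Theorem \ref{thm:B}(ii). It would be interesting to know whether the ratio $4/3$ is optimal for $m=n$, and whether a fixed fraction of $m$ can be saved uniformly in $n$.

\begin{thebibliography}{99}

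\bibitem{AKM} Y.~Aizawa, M.~Kimura, and K.~Matsui. Universal approximation properties for an ODENet and a ResNet: mathematical analysis and numerical experiments. arXiv:2101.10229, 2021.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{Catalytic} H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff, and F.~Speelman. Computing with a full memory: catalytic space. In \emph{Proceedings of the 46th ACM Symposium on Theory of Computing}, 2014.

\bibitem{Chen} R.T.Q.~Chen, Y.~Rubanova, J.~Bettencourt, and D.K.~Duvenaud. Neural ordinary differential equations. In \emph{Advances in Neural Information Processing Systems}, volume 31, 2018.

\bibitem{CW} B.~Chu and B.~Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.

\bibitem{GG} M.~Golubitsky and V.~Guillemin. \emph{Stable Mappings and Their Singularities}. Springer, 1973.

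\bibitem{HS} B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

\bibitem{He} K.~He, X.~Zhang, S.~Ren, and J.~Sun. Deep residual learning for image recognition. In \emph{IEEE Conference on Computer Vision and Pattern Recognition}, pages 770--778, 2016.

\bibitem{Hirsch} M.W.~Hirsch. Immersions of manifolds. \emph{Transactions of the American Mathematical Society}, 93:242--276, 1959.

\bibitem{Hwang} G.~Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. In \emph{Advances in Neural Information Processing Systems}, volume 38, 2025. arXiv:2308.15873.

\bibitem{KMM} M.~Kimura, K.~Matsui, and Y.~Mizuno. Universal approximation property of ODENet and ResNet with a single activation function. arXiv:2410.16709, 2024.

\bibitem{Leshno} M.~Leshno, V.Y.~Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6(6):861--867, 1993.

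\bibitem{Moser} J.~Moser. On the volume elements on a manifold. \emph{Transactions of the American Mathematical Society}, 120:286--294, 1965.

\bibitem{Palais} R.S.~Palais. Extending diffeomorphisms. \emph{Proceedings of the American Mathematical Society}, 11:274--277, 1960.

\bibitem{PWZ} R.~Penrose, J.H.C.~Whitehead, and E.C.~Zeeman. Imbedding of manifolds in Euclidean space. \emph{Annals of Mathematics}, 73:613--623, 1961.

\bibitem{RL} J.~Ren and L.-H.~Lim. Low-dimensional topology of deep neural networks. arXiv:2606.31856, 2026.

\bibitem{RS} R.~Rim\'anyi and A.~Sz\H{u}cs. Pontrjagin--Thom-type construction for maps with singularities. \emph{Topology}, 37:1177--1191, 1998.

\bibitem{Sternfeld} Y.~Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. \emph{Israel Journal of Mathematics}, 50:13--53, 1985.

\bibitem{ZZY} Q.~Zhou, X.~Zhou, and X.-S.~Yang. Minimum block width for universal approximation by residual neural networks with inner width one. arXiv:2607.04597, 2026.

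\end{thebibliography}
\end{document}
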